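# An Efficient Approximation Scheme for Stopping Multiple Sequences Under Observation Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We are given $M$ independent sequences, each consisting of $n$ nonnegative i.i.d. random variables. Only $K$ of them can be observed at each instant, and one element of each sequence is to be selected irrevocably, so as to maximize the expected sum. Tsopelakos and Milenkovic proposed a decoupling approach for this problem and stated that it earns $0.745$ of the optimal expected reward. We replace $0.745$ by $1-\varepsilon$, for every $\varepsilon>0$ and all $M,K,n$. The running time is $2^{O(\varepsilon^{-9})}$ times a polynomial of fixed degree. Even for $n=2$, a running time polynomial in $1/\varepsilon$ is impossible unless $\mathrm{NP}=\mathrm{RP}$, and under the randomized exponential time hypothesis it must be exponential in some power of $1/\varepsilon$. We also show that the stated guarantee for decoupling is incorrect: the exact worst-case ratio of the best decoupled policy is $1-1/e$, for every $K$.

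## I. Introduction

A seller who follows many streams of offers, or a controller that monitors many processors, can often examine only a few streams at a time. It must then decide both where to look and when to stop. These decisions interact, because stopping one stream frees observations for the others.

Tsopelakos and Milenkovic [1] formulated this problem for independent i.i.d. sequences. Since its dynamic program has exponential size, they fix the number of observations of each sequence in advance and stop each sequence separately. Their main theorem, based on the i.i.d. Prophet Inequality [2], states that this earns at least $0.745$ of the joint optimum. We know of no later guarantee for the problem.

Our main result, Theorem 4.1, is a policy that earns $1-\varepsilon$ of the joint optimum. Its running time is singly exponential in a power of $1/\varepsilon$ and polynomial in everything else. Theorem 5.1 shows that, under a standard complexity assumption, the dependence on $\varepsilon$ must have this form. The policy necessarily samples adaptively: Theorem 3.1 shows that decoupling guarantees exactly $1-1/e\approx0.632$, so the theorem of [1] does not hold as stated.

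The closest approximation schemes are those for stochastic knapsack with enlarged capacity [3], [4], and those of Fu, Li and Xu [5] and Segev and Singla [6] for probing and stopping. In those problems items are processed one at a time and are not revisited. Here $K$ sequences are observed together, and a sequence can be resumed at any time. We borrow from [3] the idea of treating short tasks in aggregate. The separate treatment of small and large capacities appears in [7]–[9], and for large $K$ we use the standard combination of a relaxation in expectation [10] with contention resolution [11].

The main work is for small $K$. We keep a small set of sequences in an exact dynamic program and make the others divisible. We then show that the divisible sequences can be replaced by a small random sample, simultaneously for all scenario trees. Analyzing a sampled packing program through its dual prices is an idea from [12], and our uniform bound uses standard facts on Rademacher averages [13]. The lower bound $1-1/e$ is a correlation-gap calculation in the spirit of [14]. The hardness proof embeds an equal-means version of the minimum expectation selection problem, which Eppstein and Lueker [15] showed to be hard for general distributions.

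Section II gives the model, and Section III determines the ratio of decoupling. Section IV develops the approximation scheme, and Section V proves the hardness result.

## II. Problem formulation

Let $X_i(m)$, $i\in[M]$, $m\in[n]$, be independent, nonnegative and integrable, where $X_i(m)$ has the known law of $X_i$. A sequence is *open* until one of its elements is accepted. At each instant a policy observes at most $K$ open sequences, one in each of $K$ *slots*. It then accepts any subset of the values just seen. Policies may randomize. We denote by $\mathrm{OPT}$ the largest expected sum of accepted values. Requiring exactly $K$ observations, as in [1], changes nothing, since observations can be ignored.

In statements about running time, the laws have finite support and are given by lists of rationals of total length $|I|$. Drawing from an explicit rational distribution counts as an elementary operation.

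*Remark:* The model of [1] can also be read as allowing the selection of an unobserved element. Such a selection is worth $\mu_i:=\mathsf E X_i$, and so is any sequence still open at the last instant. The optimum under this convention is therefore $\sum_i\mu_i$ plus our optimum for the variables $(X_i-\mu_i)^+$ and horizon $n-1$. Hence our approximation guarantees hold under both conventions. We also verify the negative results under both.

We use three elementary facts.

**(i) Thresholds.** Let $G_i(q)$ be the integral of the quantile function of $X_i$ over $[1-q,1]$. It is concave and nondecreasing in $q$, and

$$\mathsf E[X_i\mathbf 1_E]\le G_i(\mathsf P(E))\quad\text{for every event }E. \tag{1}$$

Equality is attained by the *$q$-rule*, a threshold with random tie-breaking that accepts with probability exactly $q$. Repeating this rule until it accepts takes a geometric number $\ell$ of observations, with $\mathsf E\ell=1/q$ and $\mathsf E\ell^2\le2/q^2$. The accepted value is independent of $\ell$ and has mean $G_i(q)/q$.

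**(ii) Simulation.** As is common in stochastic probing, a policy may *simulate* an observation by drawing a private value and acting as if it were real. This uses no slot and earns nothing. In particular, a policy for a horizon $n'\ge n$ yields a policy for horizon $n$ with a fraction $n/n'$ of its reward: make a uniformly random set of $n$ instants real, and simulate the rest.

**(iii) Dynamic programming.** The optimal reward from instant $m$ on, with open set $S$, satisfies $V_{n+1}=0$ and

$$V_m(S)=\max_{A\subseteq S,\,|A|\le K}\mathsf E\max_{D\subseteq A}\Big\{\sum_{i\in D}X_i(m)+V_{m+1}(S\setminus D)\Big\}. \tag{2}$$

Let $v_i(k)$ be the optimal reward of sequence $i$ alone with $k$ observations. Thus $v_i(0)=0$ and $v_i(k+1)=v_i(k)+\mathsf E(X_i-v_i(k))^+$. Both $v_i(n)$ and $V_m(S)$ are at most $\mathrm{OPT}$. Simulating sequence $i$ shows that

$$V_m(S)\le V_m(S\setminus\{i\})+v_i(n). \tag{3}$$

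## III. The Decoupling Approach

We call a policy *decoupled* if the set it samples at each instant is fixed in advance. This includes the policies of [1], whichever criterion determines their sample sizes. Any integers $0\le n_i\le n$ with $\sum_i n_i\le Kn$ can serve as sample sizes, by filling the slots one after another [16].

**Theorem 3.1.** *Some decoupled policy, computable in time polynomial in $n$ and $|I|$, earns at least $(1-1/e)\mathrm{OPT}$. For every $K$, no larger constant can be guaranteed by decoupled policies.*

*Proof:* The increments of $v_i$ are nonincreasing, so its piecewise linear extension to $[0,n]$ is concave. Hence the greedy allocation of observations maximizes $\sum_i v_i(y_i)$ over all real $y_i\in[0,n]$ with $\sum_i y_i\le Kn$.

Take $y_i$ to be the expected number of observations of sequence $i$ under an optimal policy. If $y_i>0$, put $q=\min\{1,1/y_i\}$. The expected number of acceptances from $i$ is at most $\min\{1,y_i\}=qy_i$. By (1) and Jensen's inequality, the optimal policy earns at most $y_iG_i(q)$ from $i$.

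If $y_i\le1$, this equals $v_i(y_i)$. Otherwise write $y_i=k+t$, with $k$ an integer and $0\le t<1$. The $q$-rule gives

$$v_i(y_i)\ge\frac{G_i(q)}q\Big(1-(1-q)^k(1-tq)\Big)\ge(1-1/e)\,y_iG_i(q).$$

Summing over $i$ proves the first claim.

For the second, fix an integer $k\ge2$. Let $M=Kk$ and $n=k^2$, and let every $X_i$ be Bernoulli with mean $1/k$. By concavity, a decoupled policy earns at most

$$\sum_i\big(1-(1-1/k)^{n_i}\big)\le M\big(1-(1-1/k)^k\big).$$

Unobserved selections, if allowed, add at most $M/k$.

An adaptive policy can assign $k$ sequences to each slot and move to the next one whenever it sees a $1$. Each slot then earns $\min\{Y,k\}$, where $Y\sim\mathrm{Bin}(k^2,1/k)$. This has mean $k-\frac12\mathsf E|Y-k|\ge k-\frac12\sqrt k$. The ratio of any decoupled policy is thus at most

$$\frac{1-(1-1/k)^k+1/k}{1-1/(2\sqrt k)}, \tag{4}$$

which tends to $1-1/e$. ∎

*Remark:* For $k=100$, the bound (4) is below $0.68$, which contradicts Theorem 3.1 of [1]. The step that fails is inequality (16) there. It bounds expected maxima over data-dependent sample sizes by the best deterministic allocation.

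## IV. The Approximation Scheme

**Theorem 4.1.** *For every $\varepsilon\in(0,1)$ there is a randomized algorithm that, for all $M,K,n$, constructs and executes a policy with expected reward at least $(1-\varepsilon)\mathrm{OPT}$. Its running time is $2^{O(\varepsilon^{-9})}(n+|I|)^{O(1)}$, with absolute implied constants.*

The expectation includes the randomness of the algorithm. The observation constraint and the horizon are respected in every realization. Throughout this section,

$$H:=\lceil25/\varepsilon\rceil,\qquad\delta:=1/H.$$

### A. Many observations per instant

**Lemma 4.2.** *A policy earning $(1-2/\sqrt K)\mathrm{OPT}$ can be computed in polynomial time.*

*Proof:* Maximize $\sum_{i,m,x}x\,z_{imx}$ subject to

$$0\le z_{imx}\le \mathsf P(X_i=x)\,o_{im},\qquad o_{im}+\sum_{m'<m}\sum_xz_{im'x}\le1,\qquad\sum_io_{im}\le K.$$

For any policy, the probabilities $o_{im}$ of observing $i$ at $m$, and $z_{imx}$ of accepting the value $x$ there, are feasible. So the optimum is at least $\mathrm{OPT}$.

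Given an optimal solution, run an independent process for each sequence. If $i$ is open at $m$, it requests an observation with probability $o_{im}/(1-\sum_{m'<m,x}z_{im'x})$. It then accepts a value $x$ with probability $z_{imx}/(\mathsf P(X_i=x)o_{im})$. By induction, these processes realize the probabilities $o$ and $z$.

If there are more than $K$ requests, serve a uniformly random $K$ of them and simulate the rest. The number $Y$ of requests at $m$ from sequences other than $i$ is independent of process $i$. Its mean and variance are at most $K$. A request of $i$ is therefore served with probability

$$\mathsf E\min\Big\{1,\frac K{Y+1}\Big\}\ge1-\frac{\mathsf E(Y+1-K)^+}K\ge1-\frac{1+\sqrt K}K\ge1-\frac2{\sqrt K}.\qquad∎$$

This settles the case $K\ge H^2$. From now on, $K<H^2$.

### B. The core sequences

Set

$$L:=\lceil n/H\rceil,\qquad\beta:=\min\{1,H^4/L\}.$$

The *core* $C$ consists of the $\min\{M,2KH^6\}$ sequences with the largest $G_i(\beta)$. Thus $|C|\le2H^8$. Let $F:=[M]\setminus C$.

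We round each core variable that is not identically zero. Values above $v_i(n)$ are replaced by $\mathsf E[X_i\mid X_i>v_i(n)]$. The other values are rounded down to multiples of $\delta v_i(n)/|C|$. At most $H|C|+2$ values remain. Let $\mathrm{OPT}'$ be the optimum after rounding. The functions $G_i$ always refer to the original laws.

**Lemma 4.3.** *We have $\mathrm{OPT}'\ge(1-\delta)\mathrm{OPT}$. A policy that acts on the rounded values earns, in expectation, at least as much from the true values.*

*Proof:* By (3), every inner maximizer in (2) contains each observed $i$ with $X_i(m)>v_i(n)$. The set of maximizers does not depend on the size of such a value. With fixed tie-breaking, the optimal policy therefore keeps its expected reward when these values are replaced by their conditional mean.

For the other values, the policy can privately resample the information removed by rounding. It loses at most $\sum_{i\in C}\delta v_i(n)/|C|\le\delta\,\mathrm{OPT}$.

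The second claim holds because the conditional mean of a true value, given its rounded value, is at least the rounded value. ∎

**Lemma 4.4.** *If $F=\emptyset$ or $\beta=1$, a policy earning $(1-2\delta)\mathrm{OPT}$ can be computed in time $2^{O(H^8)}(n+|I|)^{O(1)}$.*

*Proof:* On the rounded core, (2) has $2^{|C|}$ states per instant. Each state involves $2^{O(H^2\log H)}$ choices and outcomes. By Lemma 4.3 applied to the core, it suffices to show that the unrounded core alone can earn $(1-\delta)\mathrm{OPT}$.

This is trivial if $F=\emptyset$. Otherwise $\beta=1$, so $n\le H^5$, the core consists of the sequences with the largest means, and $|C|\ge HKn$. Reserve a uniformly random set of $Kn$ core sequences. Run an optimal policy, simulating its observations of $F$ and of the reserved sequences. This loses at most a fraction $\delta$ of its core reward.

Whenever the policy observes some $j\in F$, use that slot to observe and accept a fresh reserved sequence. This earns at least $\mathsf EX_j$ in expectation, which is at least the expected reward of the replaced observation. ∎

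From now on $F\ne\emptyset$ and $\beta<1$, so that

$$|C|=2KH^6,\qquad\beta L=H^4,\qquad n>H^5.$$

### C. The approximation problem

We introduce a divisible version of the $q$-rule, for $q\in[\beta,1]$. A *mass* $y_{iq}\ge0$ of sequence $i$ requires *work* $y_{iq}/q$ and earns $y_{iq}G_i(q)/q$.

Between consecutive breakpoints of $G_i$, the quantity $G_i(q)/q$ is affine in $1/q$. Any mass can therefore be moved to the breakpoints and the endpoints $\beta,1$, preserving total mass, work and reward. All programs below are thus finite linear programs.

Put $B:=2KH^2L$. Let $y^0$ be an optimal solution of the following program over all $i\in[M]$, and define $\rho$ by its value:

$$\rho B:=\max_{y\ge0}\Big\{\sum_{i,q}y_{iq}\frac{G_i(q)}q\ :\ \sum_{i,q}\frac{y_{iq}}q\le B,\quad\sum_qy_{iq}\le1\ \ \forall i\Big\}. \tag{5}$$

Giving each core sequence mass $1$ at $q=\beta$ uses work exactly $B$. By the choice of the core,

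$$\rho\ge G_j(\beta)\quad\text{for all }j\in F. \tag{6}$$

For a vector $b\in\mathbb R_+^F$ of available masses, we define **Problem $\Gamma(b)$**. It consists of $H$ phases of $L$ instants each.

1. During the phases, the player observes and stops the rounded core sequences under the original rules, and earns the accepted values. Let $f_r$ be the number of slots left *free*, summed over the instants of phase $r$.

2. At the end of phase $r$, the player receives the capacity $c_r:=h(\lceil f_r/h\rceil+2)$, where $h:=\delta KL$. It chooses masses $y^r_{iq}$, $i\in F$, whose work is at most $c_r$. Unused capacity earns $\rho$ per unit, so the payment is
$$\rho c_r+\sum_{i\in F}\sum_qy^r_{iq}\frac{G_i(q)-\rho}q. \tag{7}$$

3. In every realization, $\sum_{r,q}y^r_{iq}\le b_i$ for each $i\in F$.

The capacity takes at most $H+1$ values and satisfies

$$f_r+2h\le c_r\le\min\{f_r+3h,\ 2KL\}. \tag{8}$$

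Let $\Gamma^*$ be the optimal value of $\Gamma(\mathbf 1)$. Fixing the player's private randomness shows that deterministic strategies suffice.

### D. The cost of approximation

The next two lemmas compare $\Gamma(\mathbf 1)$ with the original problem in both directions.

**Lemma 4.5.** $\Gamma^*\ge(1-2\delta)\mathrm{OPT}$.

*Proof:* The player runs an optimal policy $\pi$ of the rounded instance, simulating the sequences in $F$. When $\pi$ observes $j\in F$, let $p$ be the probability that it accepts this observation, conditional on the history before the current instant. By (1), the conditional expected reward of the observation is at most $G_j(p)$.

Call the observation *fast* if $p\ge\beta$, and *slow* otherwise. When a fast observation is accepted, the player books mass $1$ of $j$ at $q=p$ for the current phase, and we credit it with $G_j(p)/p$. For each slow observation we credit it with $\rho$. In both cases the conditional expected credit is at least $G_j(p)$, using (6) in the slow case. No sequence is booked twice.

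Within a phase, the booked work minus the number of fast observations is a martingale. Each increment is a sum of at most $K$ terms $\mathbf 1\{\text{accept}\}/p-1$. The increment is thus at most $K/\beta\le h$. By the Cauchy–Schwarz inequality, its conditional second moment is at most $K^2/\beta$. By the maximal inequality, the martingale exceeds $h$ during the phase with probability at most

$$\frac{LK^2}{\beta h^2}=\delta^2.$$

The player abandons $\pi$ after the first instant at which this happens, keeping what it has booked. Abandonment has probability at most $\delta$. The conditional expected future reward of $\pi$ is always at most $\mathrm{OPT}'$. Hence the core reward and the credits together have expectation at least $(1-\delta)\mathrm{OPT}'$.

In every phase, the booked work is at most the number of fast observations plus $2h$. Both fast and slow observations leave a free slot. By (8), the booked masses are feasible, and the unused capacity is at least the number of slow observations. The payment (7) therefore covers the credits. Lemma 4.3 completes the proof. ∎

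**Lemma 4.6.** *A strategy for $\Gamma(\mathbf 1)$ of value $U$ can be converted, with polynomial overhead, into a policy for the original problem that earns at least $(1-19\delta)U$.*

*Proof:* We first construct a policy for the horizon $(H+8)L$. Draw independent uniform variables $\xi_i\in[0,1]$, $i\in[M]$. Play the strategy on the core, replacing each core sequence with $\xi_i\le\delta$ by a simulated copy. The play is independent of the $\xi_i$. By Lemma 4.3, at least a fraction $1-\delta$ of its expected core reward is really earned.

At the end of phase $r$, let $u_r$ be the unused capacity. For each pair $(i,q)$, mark the following intervals, disjoint from all others marked for $i$:

- an interval of length $(u_r/B)\,y^0_{iq}$ in $[0,\delta]$;
- if $i\in F$, an interval of length $(1-\delta)y^r_{iq}$ in $(\delta,1]$.

There is room, since $\sum_ru_r\le2KHL=\delta B$ and $\sum_{r,q}y^r_{iq}\le1$.

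If $\xi_i$ lies in an interval marked for $(i,q)$, then $i$ joins a queue. It stays there until the $q$-rule accepts one of its true values. At each instant the free slots serve as many distinct queued sequences as possible. After phase $H$ all slots are free. Each sequence joins at most once, and none is really observed both in the play and in the queue.

Condition on the entire play. By (5), the sequences that join after phase $r$ need at most $c_r$ observations in expectation. If all of them finish, their expected reward is at least $1-\delta$ times the payment (7).

It remains to bound the probability of finishing. Fix a sequence $j$, and condition also on a value of $\xi_j$ for which $j$ joins. Let $\ell_i$ be the number of observations that $i$ needs in the queue, with $\ell_i=0$ if it never joins. Let $Z_r$ be the sum of $\ell_i$ over the sequences $i\ne j$ that join after phase $r$. Different sequences contribute independently, $\mathsf EZ_r\le c_r$, and

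$$\operatorname{Var}Z_r\le\sum_{i\ne j}\mathsf E\big[\ell_i^2\,\mathbf 1\{i\text{ joins after phase }r\}\big]\le\frac{2c_r}\beta\le\frac{4KL^2}{H^4}.$$

Chebyshev's and Markov's inequalities give

$$\mathsf P(\exists r:Z_r>c_r+h)\le4\delta,\qquad\mathsf P(\exists i\ne j:\ell_i>L)\le\frac{4K}{H^3}\le4\delta,\qquad\mathsf P(\ell_j>L)\le\frac1{\beta L}\le\delta.$$

Suppose that none of these events occurs. Consider the last instant of the $H$ phases at which a free slot goes unused, and let $s$ be its phase. If there is no such instant, consider the start and put $s=1$. At that moment fewer than $K$ sequences are queued, and they need at most $KL$ observations. All free slots of the phases after $s$ are used. By (8), the number of observations still needed after phase $H$ is at most

$$KL+\ell_j+\sum_{r=s}^H(c_r+h)-\sum_{r=s+1}^Hf_r\le KL+L+f_s+4Hh\le7KL.$$

All $K$ slots are then busy for at most $7L$ further instants. After that every queued sequence is served at every instant, so $L$ more instants empty the queue.

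Thus $j$ finishes on an event of conditional probability at least $1-9\delta$. By fact (i), this event is independent of the value that $j$ accepts. The policy therefore earns at least $(1-\delta)(1-9\delta)U$.

Finally, $HL\le n+H\le(1+\delta)n$, so $n/((H+8)L)\ge1-9\delta$. Fact (ii) gives the claim for horizon $n$. ∎

### E. Sampling the divisible sequences

The state of $\Gamma(\mathbf 1)$ still includes $|F|$ remaining masses. We now reduce this number to $O(H^6)$. Define

$$s_i(\lambda):=\max_{q\in[\beta,1]}\frac{(G_i(q)-\lambda)^+}q,\qquad w_i:=s_i(\rho),\qquad W:=\sum_{i\in F}w_i.$$

Duality for (5) gives $\lambda_0\ge0$ with $\rho B=\lambda_0B+\sum_{i\in[M]}s_i(\lambda_0)$. Hence $\lambda_0\le\rho$. Since each $s_i$ is nonincreasing, $W\le\rho B$. A player who does nothing earns at least $\rho KHL$. Therefore

$$W\le2H\,\Gamma^*. \tag{9}$$

Draw $N:=256H^6$ indices $i_1,\dots,i_N$ independently from $F$, with probabilities $w_i/W$. Set

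$$\hat b_i:=\frac W{Nw_i}\,\big|\{l:i_l=i\}\big|,$$

with $\hat b_i=0$ when $w_i=0$. If $W=0$, we draw nothing and set $\hat b=0$. In either case $\hat b$ has at most $N$ nonzero entries, and $\sum_i\hat b_iw_i=W$.

A *scenario tree* $\mathcal T$ is a finite rooted tree with all leaves at depth $H$, positive transition probabilities, and a capacity $c_\nu\ge0$ at each nonroot node $\nu$. Let $\Phi(\mathcal T,b)$ be the maximum of

$$\sum_\nu\mathsf P(\nu)\sum_{i\in F}\sum_qy^\nu_{iq}\frac{G_i(q)-\rho}q$$

over masses at the nonroot nodes. The constraints are that the work at $\nu$ is at most $c_\nu$, and that the total mass of $i$ along each root-to-leaf path is at most $b_i$. Define

$$\Delta:=\sup_{\mathcal T}\big|\Phi(\mathcal T,\mathbf 1)-\Phi(\mathcal T,\hat b)\big|.$$

The supremum ranges over trees of every size.

**Lemma 4.7.** $\mathsf E\Delta\le\delta\,\Gamma^*$.

*Proof:* If $W=0$, then $\Phi$ vanishes, so assume $W>0$. Dualize the capacity constraints with multipliers $\mathsf P(\nu)\lambda_\nu$. The remaining problem separates over $i$ and is solved by backward induction. This gives

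$$\Phi(\mathcal T,b)=\min_{\lambda\ge0}\Big\{\sum_\nu\mathsf P(\nu)\lambda_\nu c_\nu+\sum_{i\in F}b_iJ_i(\mathrm{root})\Big\},$$

where

$$J_i(\nu)=\max\Big\{s_i(\rho+\lambda_\nu),\ \sum_{\nu'\text{ child of }\nu}\mathsf P(\nu'\mid\nu)J_i(\nu')\Big\}. \tag{10}$$

The first term in (10) is omitted at the root. Note that $0\le J_i\le w_i$.

Let $\mathcal J$ be the class of all functions $i\mapsto J_i(\mathrm{root})/w_i$ on $\{i\in F:w_i>0\}$, over all trees and multipliers. It contains the zero function, obtained from large multipliers. The dual formula yields

$$\Delta\le W\sup_{g\in\mathcal J}\Big|\mathsf Eg(i_1)-\frac1N\sum_{l=1}^Ng(i_l)\Big|.$$

For a class $\mathcal A$ and a fixed sample, write

$$\mathfrak R(\mathcal A):=\mathsf E_\sigma\sup_{g\in\mathcal A}\sum_l\sigma_lg(i_l),$$

where the $\sigma_l$ are independent uniform signs. We use two standard facts [13, Ch. 26].

- Symmetrization, applied to $\mathcal J$ and $-\mathcal J$, bounds the expectation of the supremum above by $4\,\mathsf E\mathfrak R(\mathcal J)/N$.
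- Composing all members of a class with a $1$-Lipschitz function does not increase $\mathfrak R$.

Since $\max\{a,a'\}=\frac12(a+a')+\frac12|a-a'|$, the second fact implies

$$\mathfrak R\big(\{\max(g,g'):g\in\mathcal A,\ g'\in\mathcal A'\}\big)\le\mathfrak R(\mathcal A)+\mathfrak R(\mathcal A'). \tag{11}$$

Taking a convex hull does not change $\mathfrak R$.

Let $\mathcal A_1$ consist of the functions $g_\lambda(i)=s_i(\rho+\lambda)/w_i$, $\lambda\ge0$. They take values in $[0,1]$ and are nonincreasing in $\lambda$. Write $g_\lambda(i_l)=\mathsf P(\zeta_l<g_\lambda(i_l))$, with independent uniform $\zeta_l\in[0,1]$. For fixed $\zeta$, the sets $\{l:\zeta_l<g_\lambda(i_l)\}$ are nested, so they are prefixes of one ordering of $[N]$. By Jensen's inequality, $\mathfrak R(\mathcal A_1)$ is at most the expected maximum of an $N$-step simple random walk. Doob's inequality gives $\mathfrak R(\mathcal A_1)\le2\sqrt N$.

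Each of the $H$ nonroot levels of (10) takes a convex combination and then one maximum with a member of $\mathcal A_1$. By (11) and induction, $\mathfrak R(\mathcal J)\le2H\sqrt N$. Using (9),

$$\mathsf E\Delta\le\frac{8HW}{\sqrt N}\le\delta\,\Gamma^*.\qquad∎$$

### F. Computing the policy

*Proof of Theorem 4.1:* By Lemmas 4.2 and 4.4, only the case $K<H^2$, $F\ne\emptyset$, $\beta<1$ remains.

Fix a deterministic rule for playing the core. Its histories at the ends of the phases form a scenario tree $\mathcal T$. Its best value in $\Gamma(b)$ is its expected core reward plus $\rho\,\mathsf E\sum_rc_r+\Phi(\mathcal T,b)$. Only the last term depends on $b$. Hence the optimal value of $\Gamma(\hat b)$ is at least $\Gamma^*-\Delta$.

Now restrict $\Gamma(\hat b)$ so that the mass of $i$ used in each phase is a multiple of $\hat b_i/H^3$. Any strategy can scale its masses down to this grid. By (7), a unit of mass of $i$ adds at most $w_i$ to the payment. The loss is therefore at most

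$$H\sum_i\frac{\hat b_iw_i}{H^3}=\frac W{H^2}\le2\delta\,\Gamma^*.$$

We solve the restricted problem by backward induction. A state consists of the instant, the open core set, the number of free slots so far in the phase, and the remaining masses. There are at most $(H^3+1)^N$ mass vectors, and hence $2^{O(H^8)}n^{O(1)}$ states. Steps within a phase are evaluated as in (2).

At the end of a phase we enumerate the grid masses to be used, and split them optimally among the values of $q$ by a linear program. We break ties so that this choice depends on $f_r$ only through $c_r$. The resulting deterministic strategy $\hat\pi$ has value at least $(1-2\delta)\Gamma^*-\Delta$ in $\Gamma(\hat b)$.

Let $S_r$ be the open core set after phase $r$. Under $\hat\pi$, the record $(S_1,c_1,\dots,S_r,c_r)$ determines the remaining masses, by induction on $r$. It therefore determines the law of the next phase. These records form a scenario tree $\hat{\mathcal T}$ with at most

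$$\big(2^{|C|}(H+1)\big)^H=2^{O(H^9)}$$

leaves. Its transition probabilities are obtained by forward recursion on the states. The masses chosen by $\hat\pi$ are feasible for the program $\Phi(\hat{\mathcal T},\hat b)$.

Next, solve the linear program $\Phi(\hat{\mathcal T},\mathbf 1)$. Play the core as $\hat\pi$ does, keeping its sampled masses only as internal state, and use the masses prescribed by the new solution. This is a feasible strategy for $\Gamma(\mathbf 1)$. The bound $\Delta$ is uniform, so it applies to $\hat{\mathcal T}$ even though this tree depends on the sample. The value of the strategy is thus at least $(1-2\delta)\Gamma^*-2\Delta$. By Lemma 4.7, its mean over the sample is at least $(1-4\delta)\Gamma^*$.

Lemmas 4.5 and 4.6 now give a policy with expected reward at least

$$(1-19\delta)(1-4\delta)(1-2\delta)\,\mathrm{OPT}\ge(1-25\delta)\,\mathrm{OPT}\ge(1-\varepsilon)\,\mathrm{OPT}.$$

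All tables and linear programs have size $2^{O(H^9)}(n+|I|)^{O(1)}$. The same bound holds for the bit lengths, since in each recursion a common denominator grows by a fixed factor per instant. ∎

*Remark:* Lemma 4.3 does not need finite support, and its proof applies with $[M]$ in place of $C$. The scheme therefore extends to all integrable laws for which the rounded distributions can be computed. The exponent $9$ has not been optimized, and we do not claim that the scheme is practical for small $K$.

## V. Computational hardness

The randomized exponential time hypothesis implies that no bounded-error algorithm decides 3-SAT on $k$ variables in time $2^{o(k)}$. Below, the running time of a scheme includes the time its policy takes to act.

**Theorem 5.1.** *Even for $n=2$, no randomized scheme earns $(1-\varepsilon)\mathrm{OPT}$ in time polynomial in $|I|$ and $1/\varepsilon$, unless $\mathrm{NP}=\mathrm{RP}$. Under the randomized exponential time hypothesis, there is $c>0$ such that none does so in time $2^{O(\varepsilon^{-c})}|I|^{O(1)}$.*

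*Proof:* We reduce from Exact Cover by 3-Sets, which is NP-complete [17]. Given $M$ triples in $[3K]$, with $K\ge2$, it asks whether $K$ of them cover $[3K]$. We may assume $M=2K-1$. If $M$ is smaller, duplicate triples. If it is larger, repeatedly add a triple of three new elements, which raises both $M$ and $K$ by one.

Let $a_{ij}$ indicate that triple $i$ contains $j$. Put

$$\theta:=1-\frac1{6K^2},\qquad Z:=\sum_{j=1}^{3K}\theta^{-Kj}\le6K,$$

where the bound follows from $\theta^{3K^2}\ge1/2$. Split $[0,1)$ into consecutive half-open intervals $I_1,\dots,I_{3K}$, where $I_j$ has length $\theta^{-Kj}/Z$. Define

$$\mathsf P(X_i>x):=\theta^{\,j+a_{ij}},\qquad x\in I_j.$$

This function is nonincreasing. Continue it with its last value up to the point where its integral equals $1$, and set it to zero from there on. Each $X_i$ then has mean $1$ and a finite rational description of polynomial length.

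We may assume that exactly $K$ sequences, forming a set $A$, are observed at the first instant. The second instant is worth $K-1$ if all $K$ values are accepted, and $K$ otherwise. It is thus optimal to accept all of them, except that the smallest is rejected if it is below $1$. The best reward given $A$ is

$$2K-1+\mathsf E\Big(1-\min_{i\in A}X_i\Big)^+=2K-\int_0^1\prod_{i\in A}\mathsf P(X_i>x)\,dx=2K-\frac1Z\sum_{j=1}^{3K}\theta^{\kappa_j},$$

where $\kappa_j:=\sum_{i\in A}a_{ij}$. For every integer $\kappa\ge0$,

$$\theta^\kappa\ge\theta-(\kappa-1)\theta(1-\theta)+(1-\theta)^2\,\mathbf 1\{\kappa=0\}.$$

This is an identity for $\kappa=0$, and follows from Bernoulli's inequality otherwise.

An exact cover has reward $2K-3K\theta/Z$. Any other $A$ has some $\kappa_j=0$. Since $\sum_j(\kappa_j-1)=0$, its reward is smaller by at least

$$\frac{(1-\theta)^2}Z\ge\frac1{216K^5}.$$

Take $\varepsilon=1/(1000K^6)$ and suppose that an exact cover exists. Since $\mathrm{OPT}\le2K$, a policy earning $(1-\varepsilon)\mathrm{OPT}$ fails to choose one with probability at most $2K\varepsilon\cdot216K^5<1/2$. Checking its first choice therefore decides the problem with one-sided error. This proves the first claim.

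For the second, compose with a polynomial reduction from 3-SAT. A formula on $k$ variables gives $1/\varepsilon\le k^a$, for an absolute constant $a$ and all large $k$. Any $c<1/a$ would then give an algorithm with running time $2^{o(k)}$. ∎

*Remark:* If unobserved selections are allowed, take $n=3$ and replace $X_i$ by $(X_i+\mu_i)\mathbf 1\{X_i>0\}$, where $\mu_i:=1/\mathsf P(X_i=0)\le6K^2$. The new variable has mean $\mu_i$. By the remark in Section II, the best reward for each $A$ increases by the constant $\sum_i\mu_i\le12K^3$. The proof then applies with $\varepsilon$ of order $K^{-8}$.

## References

[1] A. Tsopelakos and O. Milenkovic, "Multiple sequences Prophet Inequality under observation constraints," arXiv:2402.02059, 2024.

[2] J. Correa, P. Foncea, R. Hoeksma, T. Oosterwijk, and T. Vredeveld, "Posted price mechanisms for a random stream of customers," in *Proc. EC*, 2017.

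[3] A. Bhalgat, A. Goel, and S. Khanna, "Improved approximation results for stochastic knapsack problems," in *Proc. SODA*, 2011.

[4] J. Li and W. Yuan, "Stochastic combinatorial optimization via Poisson approximation," in *Proc. STOC*, 2013.

[5] H. Fu, J. Li, and P. Xu, "A PTAS for a class of stochastic dynamic programs," in *Proc. ICALP*, 2018.

[6] D. Segev and S. Singla, "Efficient approximation schemes for stochastic probing and prophet problems," in *Proc. EC*, 2021.

[7] N. Anari, R. Niazadeh, A. Saberi, and A. Shameli, "Nearly optimal pricing algorithms for production constrained and laminar Bayesian selection," in *Proc. EC*, 2019.

[8] B. Epstein and W. Ma, "Selection and ordering policies for hiring pipelines via linear programming," arXiv:2210.04059, 2022.

[9] H. Beyhaghi, T. Han, and A. Luqman, "Multi-selection Pandora's problem with nonobligatory inspection: A PTAS and a structural separation," arXiv:2612.07825, 2026.

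[10] P. Whittle, "Restless bandits: Activity allocation in a changing world," *J. Appl. Probab.*, vol. 25A, 1988.

[11] S. Alaei, "Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers," *SIAM J. Comput.*, vol. 43, no. 2, 2014.

[12] N. R. Devanur and T. P. Hayes, "The adwords problem: Online keyword matching with budgeted bidders under random permutations," in *Proc. EC*, 2009.

[13] S. Shalev-Shwartz and S. Ben-David, *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press, 2014.

[14] Q. Yan, "Mechanism design via correlation gap," in *Proc. SODA*, 2011.

[15] D. Eppstein and G. S. Lueker, "The minimum expectation selection problem," arXiv:cs/0110011, 2001.

[16] R. McNaughton, "Scheduling with deadlines and loss functions," *Management Science*, vol. 6, no. 1, 1959.

[17] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.
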